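# Bounding VC-Dimension for Sigmoidal Networks with a Common Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karpinski and Macintyre bounded the VC-dimension of a sigmoidal network with m nodes and w weights by a quantity with dominant term (mw)². We remove the quadratic dependence on m when the sigmoids form one layer and their arguments involve only one common programmable weight (a gain) and additive thresholds. With polynomials of degree at most d, the bound is O(mw² log(2md)). It drops to O(mw log(2mwd)) if the thresholds are fixed and the weights other than the gain enter affinely. Inputs and weights are arbitrary reals. Further sigmoids of unrestricted form are allowed at a cost which we state. For unrestricted networks we do not improve the order (mw)².

## 1 Introduction

Background on VC-dimension and networks is in [AB99], and the differential topology we need is in [H76].

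Karpinski and Macintyre [KM95, KM97] combined Warren's counting method [W68] with Khovanskii's theorem [K91]. Their term (mw)² comes from the factor 2^{q(q−1)/2} which that theorem charges for q exponentials. They expected that eliminating the exponentials simultaneously would reduce this term to mw. As far as we know, their estimate is still the best published general one. Koiran and Sontag [KS97] gave a lower bound of order w².

Better bounds are known when a substitution makes the problem algebraic, so that [GJ95] applies. This happens for two-layer networks on bounded integer inputs [BW96], and for two-layer networks in which only thresholds are programmable [LRWW26]. A single weight multiplying arbitrary real inputs already defeats the substitution. Lotz and Natarajan [LN26] refine Khovanskii's estimate for chains depending on few variables, but the quadratic exponent remains.

We carry out the simultaneous elimination for the exponentials which depend on one distinguished weight. The other unknowns are projected away algebraically, and what remains is one exponential sum in one variable.

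The ingredients are classical. The reduction to critical points follows [W68, KM97], and the treatment of thresholds follows [BW96]. Lemma 3 is Khovanskii's inductive step, stopped early. Counting zeros by Wronskians goes back to Pólya [P22]; see [KPT15, BKLNZ26] for recent uses. Reductions to one transcendental variable also occur in [LRW03, MW12]. Our contribution is the combination, and the VC bounds it yields.

## 2 Formulation and Main Results

**2.1.** Logarithms are to base 2, and all implied constants are absolute. Inputs x range over any set. The weights are y = (λ, y₂, …, y_w) ∈ ℝ^w, and λ is called the *gain*.

Let Φ(x, y) be a Boolean combination of conditions τ_i(x, y) > 0 and τ_i(x, y) = 0, for 1 ≤ i ≤ s. Let C_Φ be the family of sets {x : Φ(x, y)}, as y varies.

Let p, r ≥ 0 and D ≥ 1 be integers. We say that Φ has *type (p, r, D)* if, for each fixed x, the following data exist.

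i) Real polynomials g₁(λ), …, g_p(λ) of degree ≤ D. We put z_j = e^{g_j(λ)}.

ii) Functions a₁, …, a_r on ℝ^w, given successively by a_i = P_i/Q_i. Here P_i and Q_i are polynomials of degree ≤ D in y, z, e^{a₁}, …, e^{a_{i−1}}, and Q_i, as a function of y, has no zero.

iii) An expression of each τ_i(x, ·) as a polynomial of degree ≤ D in y, z, e^{a₁}, …, e^{a_r}.

All coefficients are real and may depend arbitrarily on x.

**Theorem 1.** *If Φ has type (p, r, D), then*

$$\text{VC-Dim}(C_\Phi)=O\Big((pw+1)\big((rw)^2+(r+1)\,w\log 2D\big)+w\log 2sw\Big).$$

**Theorem 2.** *If Φ has type (p, 0, D), with the polynomials in iii) affine in (y₂, …, y_w), then*

$$\text{VC-Dim}(C_\Phi)=O\big((pw+1)\log 2wD+w\log 2sw\big).$$

*Note:* For fixed w, r and s, Theorem 1 gives O((p+1) log 2D), whereas Khovanskii's estimate contributes order p². The new bound is optimal up to the logarithm.

Indeed, take w = 1 and z_j = e^{2^{j−1}λ}. Every polynomial of degree < 2^p in e^λ has degree ≤ p in z. For x = 1, …, p, interpolate a test τ(x, λ) which is positive at λ = n ∈ {0, …, 2^p − 1} exactly when the x-th bit of n is 1. This formula has type (p, 0, p) and shatters p inputs.

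### 2.2 Application to Neural Nets

Let A be a feedforward network with w weights and m ≥ 1 nodes. Each node computes σ(P), where σ(t) = 1/(1 + e^{−t}) and P is a polynomial of degree ≤ d in the inputs, the weights and the outputs of earlier nodes. We assume d ≥ 1. The network accepts when a final polynomial of the same kind is positive.

Choose one weight λ as the gain, and a possibly empty set of other weights as *thresholds*. A node is *simple* if its argument is g(x, λ) or g(x, λ) + b, where g is a polynomial and b is a threshold. Thresholds may be shared between simple nodes, but must occur nowhere else.

Let p be the number of simple nodes, and let r = m − p. The other r nodes may be nested, and may involve all weights which are not thresholds.

**Theorem 3.** *For such a network:*

a) *VC-Dim(A) = O((pw + 1)((rw)² + (r + 1) w log 2md)).*

b) *If every node is simple, then VC-Dim(A) = O(mw² log 2md).*

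c) *If every node is simple, there are no programmable thresholds, and the final polynomial is affine in the weights other than λ, then VC-Dim(A) = O(mw log 2mwd).*

*Note:* For p = 0, part a) recovers the order of [KM95, Theorem 2]. For r ≥ 1 and fixed d, it improves that order when p is large compared with r²w + r log m. Part b) saves a factor of order m/log 2md. Part c) attains, for this class, the order anticipated in [KM95, 3.2].

For example, fix any u₁, …, u_m ∈ ℝ^k, with m ≥ 2, and consider on ℝ^k the condition

$$v_0+\sum_{j=1}^m v_j\,\sigma(\lambda\,u_j\cdot x+b_j)>0 .$$

With λ, the v_j and the b_j programmable, [KM95] gives O(m⁴), and b) gives O(m³ log m). With the b_j fixed, [KM95] still gives O(m⁴), and c) gives O(m² log m).

## 3 Proofs

**3.1. One equation.** In 3.1–3.3, g₁, …, g_q are real polynomials of degree ≤ D, and z(λ) = (e^{g₁(λ)}, …, e^{g_q(λ)}). A real solution of a square system is *nondegenerate* if the Jacobian determinant is nonzero there.

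We use the following theorem of Pólya [P22]. Suppose that the Wronskians W(f₁, …, f_k), 1 ≤ k ≤ R, of analytic functions have no zeros on an open interval. Then a nontrivial linear combination of f₁, …, f_R has at most R − 1 zeros there.

**Lemma 1.** *Let E be a real polynomial of degree ≤ Δ, where Δ ≥ 1. If f(λ) = E(λ, z(λ)) is not identically zero, it has at most 2D(Δ+1)^{4q+1} real zeros.*

*Proof.* Collect terms to write f = f₁ + … + f_R, with f_k = c_k(λ)e^{h_k(λ)} and R ≤ (Δ+1)^q. Here the c_k are nonzero polynomials of degree ≤ Δ, and the h_k are distinct polynomials of degree ≤ D without constant term.

Comparison of growth at +∞ shows that the f_k are linearly independent. Since they are analytic, no Wronskian W(f₁, …, f_k) vanishes identically.

The k-th Wronskian is e^{h₁+…+h_k} times a polynomial of degree ≤ k(Δ + kD). So together the Wronskians have at most Z = R³D(Δ+1) real zeros. Apply Pólya's theorem on each complementary interval. The number of zeros of f is then at most

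$$Z+(Z+1)(R-1)\le 2RZ\le 2D(\Delta+1)^{4q+1}.\qquad\square$$

**3.2. Removing the exponentials of the gain together.** We need two standard facts on complex affine varieties [He83].

- The degrees of the irreducible components of the zero set of polynomials of degrees ≤ δ₁, …, δ_n, with all δ_i ≥ 1, have sum at most δ₁⋯δ_n (Bézout's inequality).
- The closure of a linear projection of an irreducible variety has degree at most that of the variety.

**Lemma 2.** *Let F₁, …, F_n be real polynomials in (λ, t, z), where t = (t₁, …, t_{n−1}). Suppose deg F_i ≤ δ_i with δ_i ≥ 1, and put Δ = δ₁⋯δ_n. Then the system F(λ, t, z(λ)) = 0 has at most 2D(Δ+1)^{4q+2} nondegenerate solutions.*

*Proof.* Treat z as independent variables, and let V ⊂ ℂ^{n+q} be the zero set of F. Let V° be the part of V where dF has rank n and ∂F/∂t has rank n − 1. By the chain rule, each nondegenerate solution gives a point of V°. So we may assume V° is nonempty.

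The set V° is Zariski open in V and smooth of dimension q. Its closure is therefore a union of components of V, of total degree ≤ Δ. The projection to (λ, z) ∈ ℂ^{q+1} is an immersion on V°, so the closure of its image is a hypersurface of degree ≤ Δ.

Take the real or the imaginary part of an equation of this hypersurface. We get a nonzero real polynomial E(λ, z), of degree ≤ Δ, which vanishes at the projections of all real points of V°. It depends only on F.

Now take any M distinct nondegenerate solutions, with M finite. By the implicit function theorem they persist when each g_j is replaced by g_j + κ_j, for small constants κ_j. Since E ≠ 0, we can choose the κ_j so that afterwards E(0, z(0)) ≠ 0.

The λ-coordinate of each of the M solutions is a zero of E(λ, z(λ)). Lemma 1 leaves at most 2D(Δ+1)^{4q+1} possible values.

For each value of λ, the corresponding t are isolated complex zeros of F(λ, ·, z(λ)), because ∂F/∂t is injective there. By Bézout's inequality there are at most Δ of them. Multiplying the two bounds proves the lemma. □

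**3.3. The remaining exponentials.** These are removed one by one, by the argument of [K91].

**Lemma 3.** *Consider n equations in the unknowns λ, t₁, …, t_{n−1}. Suppose each is a polynomial of degree ≤ δ in λ, t, z(λ), e^{t₁}, …, e^{t_j}, where δ ≥ 1. Then there are at most 2D(Δ+1)^{4q+2} nondegenerate solutions, where*

$$\Delta=\delta^{\,n}\,(n\delta+D+3)^j\,2^{\,j(j+1)/2}.$$

*Proof.* We show how to remove e^{t_j} from a system whose degree bounds have sum S. Take any finite number M of nondegenerate solutions.

Replace e^{t_j} by a new unknown v. Add another unknown u and the equation λ² + |t|² + v² + u² = ρ². Write the resulting equations as G = 0, with G : ℝ^{n+2} → ℝ^{n+1}, and put h = v − e^{t_j}. For large ρ, the M solutions lift to nondegenerate solutions of G = h = 0 with u > 0.

By Sard's theorem we may slightly change the constant terms of G, so that 0 is a regular value both of G and of its restriction to {h = 0}. The M solutions persist. Now Γ = {G = 0} is a finite union of circles. On it h has finitely many zeros, all simple, and at least M of them.

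Let J be the Jacobian determinant of (G, h), with e^{t_j} replaced by v in its last row. The signed maximal minors of dG form a nowhere vanishing tangent field on Γ. At a zero of h, the derivative of h along this field equals J. Hence J has opposite signs at consecutive zeros of h on each circle.

Let η be a sufficiently small regular value of J on Γ. Each arc between consecutive zeros of h contains a point where J = η. Thus the system G = 0, J = η has at least M nondegenerate solutions, and it does not involve e^{t_j}.

It remains to track the degrees. Differentiation in λ raises a degree by at most D − 1, and the other differentiations do not raise it. The rows of the sphere equation and of h have degree ≤ 1. So deg J ≤ S + D + 1.

The sum of the degree bounds becomes 2S + D + 3, which means that S + D + 3 doubles. Their product is multiplied by 2(S + D + 1). At the i-th step this factor is at most 2^i(nδ + D + 3), with n and δ as in the original system. After j steps, Lemma 2 applies with the stated Δ. □

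**3.4. Proof of Theorem 1.** Fix N ≥ 1 inputs. They give sN smooth functions f_i on ℝ^w, whose signs in {−, 0, +} determine which inputs satisfy Φ.

Choose a finite set Y ⊂ ℝ^w realizing every sign vector that occurs. Choose ε > 0 smaller than all nonzero values |f_i(y)| with y ∈ Y. Consider the 2sN + 1 level sets

$$f_i=\varepsilon_i^+,\qquad f_i=-\varepsilon_i^-,\qquad |y|^2=\rho^2,$$

where 0 < ε_i^± < ε and Y lies inside the sphere.

By Sard's theorem, choose the constants to be regular values for every subfamily. Then all intersections are transversal, and at most w of the level sets meet at any point. Points of Y with different sign vectors lie in different bounded components of the complement.

Choose a nonzero linear function L which restricts to a Morse function on every intersection. Almost every L has this property.

Let U be one of our components, and let y* maximize L on its closure. Then y* lies on exactly k of the level sets, for some 1 ≤ k ≤ w. In suitable local coordinates these are coordinate hyperplanes, and U contains one of the local orthants. So y* is a local maximum of L on their intersection. At most 2^w components are adjacent to y*.

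Suppose B bounds the number of critical points of L on any one intersection. There are at most (2sN+2)^w subfamilies of size ≤ w. So the number of sign vectors is at most

$$2^w(2sN+2)^wB\le(8sN)^wB. \tag{1}$$

We now estimate B. An intersection of k ≤ w level sets involves at most w inputs. These contribute q ≤ pw exponentials of polynomials in λ, and j ≤ rw functions a_i.

Make each a_i an unknown, with the equation Q_i a_i − P_i = 0. The Jacobian of these equations in the new unknowns is triangular, with nonzero diagonal entries Q_i. Hence they cut out the graph of the functions a_i regularly, and our intersection becomes a regular zero set of j + k equations in ℝ^{w+j}.

The critical points of L are nondegenerate, so they give nondegenerate solutions of the Lagrange multiplier system. This system has n = w + 2j + k ≤ 2w(r+1) unknowns, and its equations have degree ≤ δ = 2D + 1. Lemma 3 applies, with

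$$\log(\Delta+1)=O\big((rw)^2+(r+1)\,w\log 2D\big).$$

Therefore we may take

$$\log B=O\Big((pw+1)\big((rw)^2+(r+1)\,w\log 2D\big)\Big). \tag{2}$$

If the N inputs are shattered, (1) gives 2^N ≤ (8sN)^w B. Since log N ≤ N/(2w) + log 2w, we obtain

$$N\le 2\log B+2w\log(16sw).$$

Together with (2), this proves the theorem. □

**3.5. Proof of Theorem 2.** Fix N ≥ 1 inputs. For each λ, the sN tests are affine functions of (y₂, …, y_w). Form a matrix T(λ) with w columns whose rows list their coefficients, with the constant term last. Append the row (0, …, 0, 1).

A sign vector occurs at λ exactly when, followed by +, it is the sign vector of T(λ)η for some η ∈ ℝ^w. The set of sign vectors in the column space of a real matrix is determined by the signs of its minors [BLSWZ99, Chapter 3].

There are at most 2^w(sN+2)^w minors of all sizes. Each involves at most w inputs. It is therefore a polynomial of degree ≤ wD in λ and at most pw exponentials. By Lemma 1, it either vanishes identically or has at most Z = 2D(wD+1)^{4pw+1} zeros.

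Thus the λ-axis splits into at most 3Z(2sN+4)^w points and open intervals, on each of which the set of sign vectors is constant. For a single λ, the sN affine functions have at most (2sN+1)^w sign vectors. The total is at most 3Z(6sN)^{2w}.

If the inputs are shattered, the inequality log N ≤ N/(4w) + log 4w gives

$$N\le 2\log(3Z)+4w\log(24sw).\qquad\square$$

**3.6. Proof of Theorem 3.** Replace each threshold b by a weight β with β² = e^{−b}. Allowing all real β can only enlarge the class.

For a fixed input, a simple node has output 1/(1 + z) or 1/(1 + β²z), where z = e^{−g(x,λ)}. List the other nodes in the order of computation, and let a_i be minus the argument of the i-th. Its output is 1/(1 + e^{a_i}). All these denominators are positive and have degree ≤ 3.

Let Q_i be the d-th power of the product of the denominators of the simple nodes and of the first i − 1 other nodes. Then Q_i is positive. Both Q_i and Q_i a_i are polynomials of degree ≤ 4md in the weights, z and e^{a₁}, …, e^{a_{i−1}}. Clearing denominators in the final polynomial in the same way preserves its sign.

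So the network is described by a formula of type (p, r, 4md) with s = 1. Theorem 1 gives a), the term w log 2w being absorbed because m ≥ 1. Part b) is the case r = 0.

Under the hypotheses of c), the denominators involve no weight except λ. The test therefore stays affine in the other weights, and Theorem 2 applies. □

## 4 Generalization and Prospects

**4.1.** The proof in 3.6 uses only that the node outputs are rational in the exponentials, with positive denominators. So Theorem 1 applies in the same way to tanh nodes with a common gain, to Gaussian units with fixed centres and a common programmable width, and to a softmax of fixed scores with a programmable temperature.

Part b) also accommodates the integer inputs of [BW96]. Suppose each node has argument g(x, λ) + Σ_l ν_l(x)b_l. Suppose the ν_l(x) are integers with Σ_l |ν_l(x)| ≤ H, where H ≥ 1, and the weights b_l occur only in such sums.

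In the variables β_l = e^{−b_l} and z, each output is a quotient of polynomials of degree ≤ H + 1, with denominator positive for β > 0. Clear denominators, and then enlarge the class by allowing all real β. Theorem 1 gives the bound O(mw² log 2mdH).

**4.2.** The problem for unrestricted networks is not settled here. Our restriction to one gain is used in Lemma 2. With two gains, algebraic elimination leaves two exponential sums in two variables, and we have no analogue of Lemma 1 for that system. We also do not know whether the factor w² in Theorem 3 b) can be lowered to w.
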